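# Minimal zeros of copositive matrices and polyhedra inscribed in a sphere

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study minimal zeros of $n\times n$ copositive matrices whose supports have cardinality $n-3$ or $3$. Let $\mathcal T$ be a family of triples which covers $\{1,\dots,n\}$ and contains every pair either twice or not at all. We prove that the complements of these triples form the minimal zero support set of a copositive matrix if and only if $\mathcal T$ describes the vertices of a simple three-dimensional polytope. The matrix can be chosen with finitely many zeros, up to scaling, if and only if this polytope is inscribable in a sphere. If moreover every face is disjoint from at least three faces with an odd number of edges, we obtain a manifold of exceptional extremal matrices of codimension $2n-4$. For arbitrary copositive matrices of order $n\ge4$ we show that at most $4n-8$ minimal zero supports have cardinality $n-3$. We also determine the exact maximal number of supports of cardinality $3$, and for odd $n\geq5$ all matrices attaining it.

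**Keywords:** copositive matrix, extreme ray, minimal zero, inscribable polyhedron

## 1 Introduction

A real symmetric $n\times n$ matrix $A$ is *copositive* if the form $x^TAx$ takes no negative values on $\mathbb R^n_+$. These matrices make up the cone $\mathcal{COP}^n$. A copositive matrix is *extremal* if it spans an extreme ray of this cone, and *exceptional* if it is not the sum of a positive semi-definite and a nonnegative matrix.

A *zero* of $A$ is a vector $u\in\mathbb R^n_+\setminus\{0\}$ with $u^TAu=0$. It is *minimal* if no zero has a strictly smaller support. Hildebrand [10] proposed to study extreme rays through the family of supports of the minimal zeros. The basic question in this approach is which families occur.

The exceptional extreme rays for $n=5$ were found in [9]. Afonin, Hildebrand, and Dickinson [1] classified those for $n=6$ by examining 44 candidate families, see also [13]. Most of their matrices are parameterized by angles subject to linear conditions, because a minimal zero with support of cardinality $3$ yields three angles with a fixed sum. For arbitrary $n$, extremal matrices with supports of cardinality $2$ are treated in [12], and circulant families of supports of cardinality $n-2$ in [11]. Matrices with many supports of cardinality $3$ were constructed by Bomze, Schachinger, and Ullrich [3] in small orders, and by Lavi [15] in every order $n\ge 5$. The related problem of counting local optima on the simplex is considered in [4].

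For $n=6$ the cardinalities $3$ and $n-3$ coincide. In this paper we show that each of them has a trigonometric theory in every order.

For cardinality $n-3$ the angles are found in the adjugate of $A$, and they behave like the dihedral angles of an ideal hyperbolic polyhedron. Consider a family of triples which covers $\{1,\dots,n\}$ and contains each pair twice or not at all. Our main result, Theorem 3.7, says that the complements of the triples are the minimal zero supports of a copositive matrix exactly when the triples are the vertices of a simple polyhedron. They are the supports of a copositive matrix *with finitely many zeros* exactly when this polyhedron is *inscribable in a sphere*. For these families the realization problem is hence equivalent to Steiner's inscribability problem, which was solved by Rivin [14, 18]. Inscribable simple polyhedra in which every face is disjoint from three odd faces yield manifolds of extreme rays. The method also shows that no copositive matrix has more than $4n-8$ minimal zero supports of cardinality $n-3$. The restriction in [10, Corollary 3.12] gives only $n(n-1)/3$.

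For cardinality $3$ we prove in Theorem 4.5 that the maximal number of supports is $n(n^2-1)/24$ for odd $n$ and $n(n^2-4)/24$ for even $n$. Thus the matrices of [15] are optimal. For odd $n\ge5$ the maximizers are parameterized by a simplex of angles, which for $n=5$ gives the matrices of [9].

Section 2 collects the tools. Sections 3 and 4 treat the two cardinalities, and Section 5 states what remains open.

### 1.1 Notations

We write $[n]=\{1,\dots,n\}$, $\mathcal S^n$ for the symmetric matrices, and $A_I$ for a principal submatrix. The vectors with support in $I$ form the space $\mathbb R^I$. The matrix $A^{(a)}$ is obtained by deleting row and column $a$, and $A^{(ab)}$ is defined similarly.

Zeros are counted up to positive multiples. The *co-support* of a minimal zero is the complement of its support. A non-empty family of $d$-element sets is *closed* if every $(d-1)$-element set lies in none or in exactly two of its members.

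A *polyhedron* is a three-dimensional convex polytope. A family $\mathcal T$ of triples *describes* a simple polyhedron $P$ if the faces of $P$ can be numbered by $[n]$ so that $\mathcal T$ consists of the triples of faces meeting at a vertex. We call $P$ *inscribable* if some combinatorially equivalent polyhedron has all its vertices on a sphere. The *graph* of $\mathcal T$ has as edges the pairs contained in members of $\mathcal T$.

## 2 Auxiliary results

**Lemma 2.1.** [10, Lemmas 2.3, 2.4, 2.6, 3.7, Corollaries 3.8, 3.12] *Let $A\in\mathcal{COP}^n$.*

*(a) If $u$ is a zero with support $I$, then $Au\ge0$, $(Au)_I=0$, and $A_I\succeq0$.*

*(b) A set $I$ is a minimal zero support if and only if $A_I\succeq0$ and the kernel of $A_I$ is spanned by a positive vector. The proper principal submatrices of $A_I$ are then positive definite.*

*(c) A set of $k+1$ indices contains at most two minimal zero supports of cardinality $k$.*

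By (a), any two zeros satisfy $u^TAv\ge0$. If equality holds, we call them *orthogonal*, and the segment between them consists of zeros. Hence a matrix with finitely many zeros has no two distinct orthogonal zeros.

**Lemma 2.2.** (cf. [1, Lemma 3.3]) *A matrix with unit diagonal and index set $\{a,b,c\}$ is positive semi-definite with kernel spanned by a positive vector if and only if its off-diagonal entries are $\cos\theta_{ab},\cos\theta_{bc},\cos\theta_{ca}$ for angles in $(0,\pi)$ with sum $2\pi$. The kernel vector is then $(\sin\theta_{bc},\sin\theta_{ca},\sin\theta_{ab})^T$.*

**Lemma 2.3.** *Let $A\succeq0$ have a co-support of cardinality $d$. Then $\Pi=\{x\ge0\mid \mathbf 1^Tx=1,\ Ax=0\}$ is a polytope of dimension at most $d$ whose vertices are the minimal zeros. If $\mathcal T$ is a closed family of co-supports of cardinality $d$, then $\Pi$ is simple of dimension $d$ and $\mathcal T$ comprises all its vertices.*

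*Proof.* By Lemma 2.1 (b) the kernel of $A$ has dimension at most $d+1$, which gives the first claim.

Let $u$ be the vertex with co-support $\tau\in\mathcal T$. For each $j\in\tau$ the family contains a vertex which vanishes on $\tau\setminus\{j\}$ but not at $j$. Hence $\dim\Pi=d$, the vertex $u$ is simple, and all its neighbours belong to the family. The claim follows since the graph of $\Pi$ is connected. □

We need two results on polyhedra. Let $P=\{p\in\mathbb R^3\mid z_j^Tp\le c_j,\ j\in[n]\}$ be inscribed in the unit sphere, with the inequalities scaled so that $\|z_j\|^2-c_j^2=1$. For adjacent faces $a,b$ define $\theta_{ab}\in(0,\pi)$ by $\cos\theta_{ab}=z_a^Tz_b-c_ac_b$. These are the exterior dihedral angles of $P$ in the Klein model of hyperbolic space.

**Theorem 2.4.** (Rivin [18]) *Let $\mathcal T$ describe a simple polyhedron, and assign numbers $\theta_e\in(0,\pi)$ to the edges of the graph of $\mathcal T$. They are the exterior dihedral angles of an inscribed realization if and only if their sum equals $2\pi$ on every member of $\mathcal T$ and exceeds $2\pi$ on every other simple cycle.*

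**Theorem 2.5.** (Dehn [7]) *Let $q_1,\dots,q_n$ be the vertices of a simplicial polyhedron. If weights $\omega_{ab}=\omega_{ba}$ on its edges satisfy $\sum_b\omega_{ab}(q_b-q_a)=0$ for all $a$, then they all vanish.*

## 3 Supports of cardinality $n-3$

Throughout this section $n\ge4$ and $k=n-3$. The zeros whose co-support contains $a$ are zeros of $A^{(a)}$, and they will be the vertices of the face $a$. We begin with these submatrices.

### 3.1 Submatrices of order $n-1$

Let $C\in\mathcal{COP}^{k+2}$, and let $\mathcal P$ be the family of its co-supports of cardinality $2$. For $J\in\mathcal P$ let $v^J$ be the corresponding zero, and put $w^J=Cv^J\in\mathbb R^J_+$. By Lemma 2.1 (c), each index lies in at most two members of $\mathcal P$.

**Lemma 3.1.** *Suppose $w^J\ne0$ for some $J\in\mathcal P$, and $C$ is negative definite on a plane spanned by vectors $\sigma,\sigma'$. Then $C$ has $k$ positive and two negative eigenvalues. Put $K=-C^{-1}$, $\rho(y)=(\sigma^Ty,\sigma'^Ty)$, and $\Sigma_J=\rho(\mathbb R^J_+)$.*

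*(a) Each $\Sigma_J$ is a planar sector with angle in $(0,\pi)$, and no ray lies in three of these sectors.*

*(b) If $\mathcal P$ contains a cycle, then $\mathcal P$ equals this cycle and the sectors tile the plane. For distinct vertices $b,c$ of the cycle we have $K_{bb}>0$ and $K_{bc}\le-\sqrt{K_{bb}K_{cc}}$, with equality if and only if $\{b,c\}\in\mathcal P$.*

*Proof.* Choose $J,j$ with $w^J_j>0$, and let $S$ be the support of $v^J$. For $i\in S$ the form $C$ is positive definite on $\mathbb R^{S\setminus\{i\}}$. The $C$-orthogonal complement of this space in $\mathbb R^{S\cup\{j\}}$ is a plane. It contains the isotropic vector $v^J$, which is not orthogonal to the whole plane, so $C$ is indefinite there. Hence $C$ has $k$ positive eigenvalues, and the first claim follows.

Now let $J\in\mathcal P$ be arbitrary, with complement $S$. For $y\in\mathbb R^J$ the vector $x=C^{-1}y$ is $C$-orthogonal to $\mathbb R^S$. The form $C$ cannot be positive semi-definite on a space of dimension $k+1$. So either $x^TCx<0$, or $x\in\mathbb R^S$ and then $x$ is a multiple of $v^J$. Therefore $K_J\succeq0$, with kernel spanned by $w^J$.

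The space $C^{-1}\ker\rho$ is the $C$-orthogonal complement of $\sigma,\sigma'$, so $K$ is negative definite on $\ker\rho$. From $Kw^J=-v^J$ we get
$$(y-w^J)^TK(y-w^J)=y^TKy+2y^Tv^J.$$
This yields the implication
$$y\ge0,\quad y^TKy\ge0,\quad \rho(y)=\rho(w^J)\qquad\Longrightarrow\qquad y=w^J. \tag{1}$$

(a) Since $K_J\succeq0$, the map $\rho$ is injective on $\mathbb R^J$. Suppose $\rho(w^J)\in\Sigma_{J'}$. By (1) the isotropic vector $w^J$ lies in $\mathbb R^{J'}$, so it is a multiple of $w^{J'}$, and $J=J'$. Thus each sector contains a ray which lies in no other sector. Among three sectors with a common ray, one is contained in the union of the other two. This proves (a).

(b) Two consecutive sectors of the cycle share a boundary ray, and neither contains the other. They hence lie on opposite sides of this ray, and the sectors of the cycle wind monotonically around the origin. Since each $\rho(w^J)$ lies in one sector only, they wind exactly once, and $\mathcal P$ has no further members. For the same reason $\rho(w^J)$ is interior to $\Sigma_J$, so both entries of $w^J$ on $J$ are positive. This gives $K_{bb}>0$ and the asserted equality for $\{b,c\}\in\mathcal P$.

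Conversely, suppose $K_{bc}\ge-\sqrt{K_{bb}K_{cc}}$. Then $y^TKy\ge0$ on $\mathbb R_+^{\{b,c\}}$, so this quadrant meets $\ker\rho$ only in the origin. Its image is a convex sector bounded by two distinct rays of the tiling, and thus contains some $\rho(w^J)$. By (1) we get $J=\{b,c\}$. □

**Lemma 3.2.** *Let $\mathcal L\subset\mathcal P$. If $\mathcal L$ is closed, then it is a single cycle. If $\sigma$ has no zero entries and $\sigma^TC\sigma<0$, then at most four pairs $\{b,c\}\in\mathcal L$ satisfy $\sigma_b\sigma_c<0$, and exactly two do so if $\mathcal L$ is closed.*

*Proof.* For $C\succeq0$ the claim follows from Lemma 2.3. So let $\sigma$ be as stated.

Suppose first that $\mathcal L$ is a triangle on $b,c,d$. We must exclude that $\sigma_b,\sigma_c,\sigma_d$ have the same sign, say positive. In that case $\sigma=v+\xi$, where $v$ is a positive combination of the three zeros and $\xi$ is supported on the intersection of their supports. Lemma 2.1 then gives $\sigma^TC\sigma=v^TCv+\xi^TC\xi\ge0$, a contradiction.

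Suppose next that $Cv^J=0$ for some $J=\{b,c\}$. Any zero $v$ with $v_b,v_c>0$ would give the positive zero $v+v^J$, and hence $C\succeq0$. So every member of $\mathcal P$ meets $J$. It follows that $|\mathcal P|\le3$, and we are done.

We may now assume that all $w^J$ are non-zero. If $C$ has two negative eigenvalues, complete $\sigma$ to a negative definite plane and apply Lemma 3.1. The inequality $\sigma_b\sigma_c<0$ means that $\Sigma_{\{b,c\}}$ contains one of the two vertical rays, and the claims follow.

Finally, let $C$ have one negative eigenvalue, so that it is Lorentzian modulo its kernel. Divide $\mathcal P$ into two classes according to the sign of $\sigma^Tw^J\neq0$. Zeros in the same class lie on the same half of the light cone and have a nonnegative product. They are hence proportional modulo $\ker C$, so their vectors $w^J$ are proportional. Thus the members of a class have a common index, and each class has at most two members.

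It remains to treat a cycle $\mathcal L$ of length four. Then the $w^J$ of the two classes are positive multiples of unit vectors $e_b$ and $e_d$, where $b,d$ are opposite vertices and $\sigma_b\sigma_d<0$. This gives exactly two sign changes. □

### 3.2 Counting the zeros

We now use the critical point count of polyhedral Morse theory [2], with a height function built from two zeros.

**Lemma 3.3.** *Let $A\in\mathcal{COP}^n$, and let $\mathcal T$ be a family of co-supports of cardinality $3$. Then $|\mathcal T|\le4n-8$. If $\mathcal T$ is closed and covers $[n]$, then it describes a simple polyhedron.*

*Proof.* Suppose the corresponding zeros are mutually orthogonal. Then their sum is a zero, and $A$ is positive semi-definite on its support. For closed $\mathcal T$ this support is $[n]$. Both claims follow from Lemma 2.3, since a polytope of dimension at most $3$ with at most $n$ facets has at most $2n-4$ vertices.

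Otherwise choose zeros $u,u'$ with $u^TAu'>0$ and co-supports $\tau,\tau'\in\mathcal T$. For a positive vector $h$ with distinct entries put
$$p=u+\varepsilon h,\qquad p'=u'+\varepsilon\mathbf 1,\qquad r_a=p_a/p'_a.$$
For small $\varepsilon>0$ the $r_a$ are distinct. As $\varepsilon\to0$, the number $r_a$ tends to $0$ on $\tau\setminus\tau'$, to $\infty$ on $\tau'\setminus\tau$, and to a finite positive limit elsewhere.

Let $\mu_a$ be the number of triples $\{a,b,c\}\in\mathcal T$ in which $r_a$ lies between $r_b$ and $r_c$. Then $|\mathcal T|=\sum_a\mu_a$.

Suppose $r_a$ has a finite positive limit $r$. The vector $\sigma=p-r_ap'$ satisfies $\sigma_a=0$, and $\sigma_b$ has the sign of $r_b-r_a$. Moreover, $\sigma^TA\sigma\to-2r\,u^TAu'<0$. Apply Lemma 3.2 to $A^{(a)}$ and the link $\{\{b,c\}\mid\{a,b,c\}\in\mathcal T\}$ of $a$. We get $\mu_a\le4$, and $\mu_a=2$ for closed $\mathcal T$.

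If $a\in\tau\setminus\tau'$, then $r_b<r_a$ is possible only for $b\in\tau$. Each pair lies in at most two triples, and $\tau$ itself is not counted if both its other elements are below $a$. Hence $\mu_a\le2$. The same holds on $\tau'\setminus\tau$.

At the two indices with extreme $r_a$ we have $\mu_a=0$. Thus $|\mathcal T|\le4(n-2)$, and $|\mathcal T|\le2(n-2)$ in the closed case.

Let $\mathcal T$ be closed and cover $[n]$. All links are single cycles by Lemma 3.2, so $\mathcal T$ triangulates a closed surface. Every component has a vertex outside $\tau$, so at its highest vertex $a$ the number $r_a$ does not tend to $0$. As $\mu_a=0$, it tends to $\infty$, and $a\in\tau'$. Hence the surface is connected. Its Euler characteristic is $n-|\mathcal T|/2\ge2$, so it is a sphere. By Steinitz's theorem every triangulated sphere is dual to a simple polyhedron. □

### 3.3 Angles

**Lemma 3.4.** *Let $A\in\mathcal{COP}^n$ have finitely many zeros, and let $\mathcal T$ be a closed family of co-supports of cardinality $3$ covering $[n]$. Then the polyhedron described by $\mathcal T$ is inscribable.*

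*Proof.* Each $A^{(a)}$ has three mutually non-orthogonal zeros. Their Gram matrix has zero trace and positive determinant, hence two negative eigenvalues. So Lemma 3.1 applies to $A^{(a)}$. In particular $\det A^{(a)}>0$.

Let $G$ be the adjugate of $A$, and put $K^a=-(A^{(a)})^{-1}$ and $\kappa=-\det A$. For an edge $ab$ of the graph of $\mathcal T$ define $g_{ab}$ and $s_{ab}>0$ by
$$g_{ab}=\frac{G_{ab}}{\sqrt{G_{aa}G_{bb}}},\qquad s_{ab}^2=\frac{K^a_{bb}}{G_{bb}}=\frac{-\det A^{(ab)}}{G_{aa}G_{bb}}.$$
Both are symmetric in $a,b$. For a $3$-cycle $abc$ of the graph put $\lambda_a=-K^a_{bc}/\sqrt{K^a_{bb}K^a_{cc}}$. By Lemma 3.1 (b) we have $\lambda_a\ge1$, with equality if and only if $\{a,b,c\}\in\mathcal T$.

Jacobi's identity $G_{aa}G_{bc}-G_{ab}G_{ac}=\det A\cdot(\operatorname{adj}A^{(a)})_{bc}$ gives
$$1-g_{ab}^2=\kappa s_{ab}^2,\qquad g_{bc}=g_{ab}g_{ac}-\kappa\lambda_as_{ab}s_{ac}. \tag{2}$$
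We shall construct edge weights $\gamma$ such that on every $3$-cycle
$$\gamma_{ab}+\gamma_{bc}+\gamma_{ca}\ge0,\quad\text{with equality if and only if }\{a,b,c\}\in\mathcal T. \tag{3}$$

*Case $\kappa>0$:* Write $g_{ab}=\cos\theta_{ab}$ and $\sqrt\kappa\,s_{ab}=\sin\theta_{ab}$ with $\theta_{ab}\in(0,\pi)$. Let $\Theta\in(0,3\pi)$ be the sum of the angles on the cycle, and let $\theta_{bc}$ be the smallest of them. By (2),
$$2\sin\frac\Theta2\,\sin\frac{\theta_{ab}+\theta_{ac}-\theta_{bc}}2=\cos\theta_{bc}-\cos(\theta_{ab}+\theta_{ac})=(1-\lambda_a)\sin\theta_{ab}\sin\theta_{ac}.$$
The second sine on the left is positive. Hence $\Theta\ge2\pi$, with equality exactly for $\lambda_a=1$. We take $\gamma=\theta-2\pi/3$.

*Case $\kappa<0$:* Define $\gamma_{ab}$ to have the sign of $g_{ab}$ and to satisfy $\cosh\gamma_{ab}=|g_{ab}|$. Then $\sinh|\gamma_{ab}|=\sqrt{-\kappa}\,s_{ab}$. Label the cycle so that $g_{ab}$ and $g_{ac}$ have the same sign. Then (2) gives
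$$\gamma_{bc}\ge|\gamma_{ab}|+|\gamma_{ac}|,\quad\text{with equality if and only if }\lambda_a=1. \tag{4}$$
If all three weights were positive, (4) would hold for all three labelings, which is impossible. So $\gamma_{ab},\gamma_{ac}<0$, and (4) is (3).

*Case $\kappa=0$:* The quantities in (2) are continuous near $A$, and (2) holds for all nearby matrices. Squaring the second identity and dividing by $\kappa$, we get for the invertible ones
$$s_{bc}^2=s_{ab}^2+s_{ac}^2+2\lambda_ag_{ab}g_{ac}s_{ab}s_{ac}-\kappa(1+\lambda_a^2)s_{ab}^2s_{ac}^2.$$
By continuity this holds at $A$, where $g_{ab}=\pm1$ and $g_{bc}=g_{ab}g_{ac}$. Hence the weights $\gamma_{ab}=g_{ab}s_{ab}$ satisfy (4) whenever $g_{ab}=g_{ac}$, and (3) follows as before.

Now consider the numbers $2\pi/3+t\gamma_e$ for small $t>0$. They lie in $(0,\pi)$ and satisfy the conditions of Theorem 2.4 on $3$-cycles by (3). On every longer cycle their sum exceeds $2\pi$, since it is at least $8\pi/3$ at $t=0$. □

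The three signs of $\kappa$ parallel the hyperbolic, anti-de Sitter, and half-pipe geometries which Danciger, Maloni, and Schlenker [6] associate with polyhedra inscribed in quadrics. Here, however, no polyhedron is given in advance, and the zeros may span $\mathbb R^n$.

### 3.4 Copositivity

We turn to the converse construction.

**Lemma 3.5.** *Let $\mathcal T$ describe a simple polyhedron $P$ inscribed in the unit sphere, with exterior dihedral angles $\theta_{ab}$. There exists an invertible $B\in\mathcal S^n$ with unit diagonal and $B_{ab}=\cos\theta_{ab}$ on the edges of the graph of $\mathcal T$ such that $A=-B^{-1}$ is copositive and has exactly $2n-4$ zeros, whose co-supports are the members of $\mathcal T$. The same holds for all nearby matrices $B$ with unit diagonal whose angles have sum $2\pi$ on each member of $\mathcal T$.*

*Proof.* Describe $P$ as in Section 2, and put $Z=(z_1,\dots,z_n)$ and $B^0=Z^TZ-cc^T$. This is the Gram matrix of the vectors $(z_j,c_j)$, which span the Lorentz space $\mathbb R^{3,1}$.

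Let $p$ be the vertex given by $\tau\in\mathcal T$. The vectors $(z_a,c_a)$, $a\in\tau$, form a basis of the orthogonal complement of the isotropic vector $(p,1)$. Hence $(p,1)=\sum_{a\in\tau}w^\tau_a(z_a,c_a)$ for some $w^\tau\in\mathbb R^\tau$. These coefficients are positive, because $p$ is interior to the normal cone of $P$ at $p$. Moreover, $(B^0w^\tau)_j=z_j^Tp-c_j$. Thus $B=B^0$ satisfies
$$B_\tau\succeq0,\qquad\ker B_\tau=\mathbb Rw^\tau,\qquad(Bw^\tau)_j<0\ \text{ for } j\notin\tau. \tag{5}$$

We claim that some $E\in\mathcal S^n$ vanishes on the diagonal and on the edges of the graph, and is positive definite on $L=\ker Z\cap c^\perp$. Otherwise separation gives a non-zero $\Omega\succeq0$ with range in $L$ which is supported on the diagonal and the edges. Choose an interior point $o$ of $P$, and put $t_j=c_j-z_j^To>0$. The points $q_j=z_j/t_j$ are the vertices of the polar of $P-o$, which is simplicial. Since the rows of $\Omega$ lie in $L$, we have $\sum_bt_at_b\Omega_{ab}(q_b-q_a)=0$ for all $a$. By Theorem 2.5 the matrix $\Omega$ is diagonal. Then $Z\Omega=0$ forces $\Omega=0$, a contradiction.

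Put $B=B^0-\varepsilon E$ with $\varepsilon>0$ small. Then (5) still holds. On $\ker Z$ the form of $B$ is $-(c^Ty)^2-\varepsilon y^TEy$, which is negative definite for small $\varepsilon$. Since $B$ retains three positive eigenvalues, it is invertible. These properties persist under the perturbations in the statement, with $w^\tau$ given by Lemma 2.2.

Let $x\ge0$ and $y=Ax$. The normal cones $Z\mathbb R^\tau_+$ cover $\mathbb R^3$, so $Zy=Zv$ for some $\tau\in\mathcal T$ and $v\in\mathbb R^\tau_+$. Using $By=-x$ we obtain
$$x^TAx=-(y-v)^TB(y-v)+v^TBv+2v^Tx.$$
All three terms are nonnegative, so $A$ is copositive. If they vanish, then $y=v$ is a multiple of $w^\tau$, and $x$ is a multiple of $u^\tau=-Bw^\tau$. By (5), each $u^\tau$ is indeed a zero with support $[n]\setminus\tau$. □

### 3.5 Extremality

Call a face *odd* if it has an odd number of edges.

**Lemma 3.6.** *Let $\mathcal T$ describe an inscribable simple polyhedron in which every face is disjoint from at least three odd faces. Then the matrices $A$ of Lemma 3.5 are extremal whenever their angles avoid a finite union of proper affine subspaces of the space defined by the equations in Theorem 2.4.*

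*Proof.* Fix $j\in[n]$. We first show that, outside such subspaces, the vectors $w^\tau$ with $j\notin\tau$ span $\mathbb R^{[n]\setminus\{j\}}$. Let $x\in\mathbb R^{[n]\setminus\{j\}}$ be orthogonal to all of them. Let $\Gamma$ be the graph of $\mathcal T$ with the vertex $j$ deleted. It is connected. For a directed edge $ab$ of $\Gamma$ put
$$\zeta_{ab}=x_a+\mathrm i\,\frac{x_b-x_a\cos\theta_{ab}}{\sin\theta_{ab}}.$$
Then
$$\zeta_{ba}=e^{\mathrm i\theta_{ab}}\,\overline{\zeta_{ab}},\qquad\qquad \zeta_{ac}=\overline{\zeta_{ab}}\quad\text{if } j\notin\{a,b,c\}\in\mathcal T. \tag{6}$$
The first relation follows from the definition. The second is the equation $x^Tw^{\{a,b,c\}}=0$, rewritten using Lemma 2.2 and $\sin\theta_{bc}=-\sin(\theta_{ab}+\theta_{ac})$.

The link of $a$ remains connected when $j$ is deleted. So the numbers $\zeta_{ab}$ at a vertex $a$ agree up to conjugation. If $a$ is an odd face disjoint from $j$, then going once around its link shows that they are real.

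Among the odd faces disjoint from $j$ choose two, $a$ and $a'$, at minimal distance in $\Gamma$, and join them by a shortest path. Following this path with (6), we find that $x_ae^{\mathrm i\Phi_j}$ is real. Here $\Phi_j=\sum\pm\theta_e$ is a sum over the edges of the path, with signs independent of $\theta$. If $\Phi_j\notin\pi\mathbb Z$, then $x_a=0$, and (6) gives $x=0$.

We must check that $\Phi_j$ is not constant on the space of angles. Otherwise it is a linear combination of the angle sums of the triples, with coefficients $\eta_\tau$. Then $\eta_\tau=-\eta_{\tau'}$ whenever $\tau,\tau'$ share an edge outside the path. By minimality, some third odd face $a''$ is not on the path, and going around it gives $\eta_\tau=0$ for the triples containing $a''$. A simple path does not separate the sphere, so all $\eta_\tau$ vanish, a contradiction. As the angles are bounded, the conditions $\Phi_j\in\pi\mathbb Z$, $j\in[n]$, exclude finitely many proper affine subspaces.

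Now let $A=A_1+A_2$ with copositive summands, and put $M=A_1A^{-1}$. Each $u^\tau$ is a zero of $A_1$, so $Mw^\tau=A_1u^\tau\in\mathbb R^\tau$. Hence row $j$ of $M$ is orthogonal to all $w^\tau$ with $j\notin\tau$, and $M$ is diagonal. Since $MA$ is symmetric, $M$ commutes with $A$ and hence with $B$. By (5) the graph of non-zero entries of $B$ is connected. Therefore $M$ is scalar, and $A$ is extremal. □

### 3.6 Result

**Theorem 3.7.** *Let $n\ge4$. Every matrix in $\mathcal{COP}^n$ has at most $4n-8$ minimal zero supports of cardinality $n-3$. Let $\mathcal T$ be a closed family of triples covering $[n]$, and let $\mathcal I$ be the family of their complements.*

*(i) $\mathcal I$ is the minimal zero support set of a copositive matrix if and only if $\mathcal T$ describes a simple polyhedron $P$.*

*(ii) $\mathcal I$ is the minimal zero support set of a copositive matrix with finitely many zeros if and only if $\mathcal T$ describes an inscribable simple polyhedron $P$. For $n\ge7$ all such matrices are exceptional.*

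*(iii) If $P$ is inscribable and each of its faces is disjoint from at least three odd faces, then the exceptional extremal matrices with minimal zero support set $\mathcal I$ contain a submanifold of $\mathcal S^n$ of codimension $2n-4$.*

*The conditions in (i) and (ii) remain necessary if $\mathcal I$ is only required to be a part of the minimal zero support set.*

*Proof.* The bound and the necessity statements are Lemmas 3.3 and 3.4.

For sufficiency in (i), write $P=\{p\mid Z^Tp\le c\}$, and take any $A\succeq0$ with kernel $\{sc-Z^Tp\mid s\in\mathbb R,\ p\in\mathbb R^3\}$. Its zeros form the cone over $P$. Sufficiency in (ii) is Lemma 3.5.

Let $n\ge7$. By Euler's formula some face $a$ has at least five vertices. Suppose $A=A_0+N$ with $A_0\succeq0$ and $N\ge0$. Then every zero $u$ satisfies $A_0u=0$ and $u^TNu=0$. Two distinct zeros $u,v$ on the face $a$ satisfy $u^TNv=u^TAv>0$, so $N_{ij}>0$ for some $i,j\ne a$. Hence every triple contains $i$ or $j$. But at most four triples containing $a$ do so, a contradiction.

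For (iii), the angles allowed by Theorem 2.4 form a non-empty relatively open set, so we may choose them as in Lemma 3.6. The $2n-4$ angle equations are independent, by the argument on the coefficients $\eta_\tau$ in that lemma. Hence the perturbations of $B$ in Lemma 3.5, together with their positive diagonal scalings, form a manifold of codimension $2n-4$. Its image under $B\mapsto-B^{-1}$ consists of extremal matrices. They are exceptional, since non-exceptional extremal matrices have rank at most $2$. □

For $n=6$ the closed families correspond to cases 18 and 40 in [1, Table 1]. They describe the two simple polyhedra with six faces, case 40 being the cube.

A cube with one vertex cut off is not inscribable. Indeed, the graph of the cube is bipartite, so the equations at the seven remaining vertices force the sum $2\pi$ on the three edges leading to the removed one. This contradicts Theorem 2.4. We obtain ten supports in order $7$ which occur for a positive semi-definite matrix, but for no copositive matrix with finitely many zeros.

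The dodecahedron satisfies the condition in (iii). It yields a $58$-dimensional manifold of exceptional extremal matrices in $\mathcal{COP}^{12}$.

## 4 Supports of cardinality 3

Let $\mathcal H$ be the family of minimal zero supports of cardinality $3$ of $A\in\mathcal{COP}^n$. Indices with $A_{ii}=0$ lie in no member of $\mathcal H$, and we scale the other diagonal entries to $1$. A pair contained in a member of $\mathcal H$ is *covered*. For such a pair we write $A_{ij}=\cos\theta_{ij}$ as in Lemma 2.2.

### 4.1 First order conditions

**Lemma 4.1.** *Let $\{x,y,z\}\in\mathcal H$, and let $d$ be another index such that $dx,dy,dz$ are covered. Suppose that either $\{x,y,d\}\in\mathcal H$ or $\theta_{xd}\ge\theta_{xy}+\theta_{yd}$. Then $\theta_{dz}\le|\theta_{yd}-\theta_{yz}|$. In the first case also $\theta_{dz}<\theta_{xy}$.*

*Proof.* Let $u$ be the zero with support $\{x,y,z\}$. The submatrix on this support is the Gram matrix of the planar unit vectors at the angles $0$, $\theta_{xy}$, $\theta_{xy}+\theta_{yz}$, and $u$ gives a linear dependence among them. Take its scalar product with the unit vector at the angle $\theta_{xy}+\theta_{yd}$. This gives
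$$u_x\cos(\theta_{xy}+\theta_{yd})+u_y\cos\theta_{yd}+u_z\cos(\theta_{yd}-\theta_{yz})=0.$$
In both cases $\cos\theta_{xd}\le\cos(\theta_{xy}+\theta_{yd})$. So $(Au)_d\ge0$ implies $\cos\theta_{dz}\ge\cos(\theta_{yd}-\theta_{yz})$. In the first case both $\theta_{yd}$ and $\theta_{yz}$ lie in $(\pi-\theta_{xy},\pi)$, which gives the last claim. □

### 4.2 Counting the zeros

Put $f(n)=n(n^2-1)/24$ for odd $n$ and $f(n)=n(n^2-4)/24$ for even $n$. Then $f(1)=f(2)=0$ and
$$f(n)=f(n-2)+\lfloor(n-1)^2/4\rfloor.$$
For $n=2m+1$ let $\mathcal C_n$ consist of the triples in $\mathbb Z_n$ whose three cyclic gaps are at most $m$. These are the triangles of the regular $n$-gon which contain its centre. Their number is $\binom n3-n\binom m2=f(n)$.

**Lemma 4.2.** *We have $|\mathcal H|\le f(n)$. If $n\ge3$ is odd and equality holds, then $\mathcal H=\mathcal C_n$ after a renumbering of the indices.*

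*Proof.* We use induction on $n$, and may assume $\mathcal H\ne\emptyset$. Choose a covered pair $ab$ with maximal angle. Define a graph on the other $n-2$ indices and one new vertex $*$ as follows. A triple $abc\in\mathcal H$ gives the edge $*c$. A triple $acd$ or $bcd$ gives the edge $cd$, of *type* $a$ or $b$ respectively.

No edge has both types, since Lemma 4.1 would then give $\theta_{ab}<\theta_{cd}$. So the edges are in bijection with the triples meeting $\{a,b\}$.

We show that the graph has no triangle. A triangle through $*$, or one with three edges of the same type, would give three triples on four indices, contrary to Lemma 2.1 (c). Up to symmetry there remains the case $acd,ade,bce\in\mathcal H$. The first two triples give $\theta_{ce}\le|\theta_{ac}-\theta_{ae}|$, say $\theta_{ae}\ge\theta_{ec}+\theta_{ca}$. Lemma 4.1 for $(x,y,z)=(e,c,b)$ and the additional index $a$ then yields
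$$\theta_{ab}\le|\theta_{ca}-\theta_{cb}|<\max(\theta_{ca},\theta_{cb}).$$
This contradicts the choice of $ab$.

By Mantel's theorem [16], a triangle-free graph on $n-1$ vertices has at most $\lfloor(n-1)^2/4\rfloor$ edges, with equality only for the balanced complete bipartite graph. The induction hypothesis for $A^{(ab)}$ now gives the bound.

Suppose equality holds and $n=2m+1\ge5$, the case $n=3$ being trivial. Then the graph is $K_{m,m}$, and the triples avoiding $a,b$ form $\mathcal C_{n-2}$. Let $Q$ be the set of the $m$ neighbours of $*$. For a covered pair $cd$ in $Q$ we have $\theta_{cd}\le|\theta_{ac}-\theta_{ad}|$. Three such angles have sum less than $2\pi$, so $Q$ contains no member of $\mathcal H$. Hence $Q$ lies in a half of the regular $(n-2)$-gon and consists of consecutive vertices.

List this polygon as $q_1,\dots,q_m,p_1,\dots,p_{m-1}$. Its triples are $q_iq_jp_l$ with $i\le l<j$, and $p_lp_{l'}q_j$ with $l<j\le l'$. By Lemma 2.1 (c), the two edges of $K_{m,m}$ inside such a triple have different types.

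The triples of the first kind show that $p_lq_j$ has one type for all $j\le l$ and the other type for all $j>l$. Those of the second kind show that the former type does not depend on $l$. Call it $a$. In the cyclic order
$$q_1,\dots,q_m,\ a,\ p_1,\dots,p_{m-1},\ b$$
all members of $\mathcal H$ now have gaps at most $m$. So $\mathcal H\subset\mathcal C_n$, and the two families have the same cardinality. □

### 4.3 Parametrization

Let $n=2m+1\ge5$, and let $\phi_i>0$, $i\in\mathbb Z_n$, satisfy $\sum_i\phi_i\le\pi$. Put
$$t=\frac{\pi-\sum_i\phi_i}{m-1},\qquad\alpha_i=\phi_{i+1}+\phi_{i+m+1}, \tag{7}$$
$$\theta_{i,i+s}=\alpha_i+\dots+\alpha_{i+s-1}+(s-1)t,\qquad1\le s\le m. \tag{8}$$
Let $T_n(\phi)$ be the symmetric matrix with unit diagonal and off-diagonal entries $\cos\theta_{ij}$. We have $\theta_{i,i+m}=\pi-\phi_i$, so all angles lie in $(0,\pi)$. On each member of $\mathcal C_n$ their sum is $\sum_i\alpha_i+(n-3)t=2\pi$.

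For equal $\phi_i$ and $t>0$ these are Lavi's matrices [15]. The rank of the linear system in the next proof is also computed there.

**Lemma 4.3.** *If $\mathcal H=\mathcal C_n$, then $A=T_n(\phi)$ for some $\phi$ as above.*

*Proof.* Fix $i$. Let $x\in\{i+2,\dots,i+m\}$ and $y\in\{i+m+2,\dots,i+2m\}$ with $y-x\le m$. Both $\{i,x,y\}$ and $\{i+1,x,y\}$ are in $\mathcal C_n$, whence
$$\theta_{ix}-\theta_{i+1,x}=\theta_{y,i+1}-\theta_{yi}.$$
The choice $x=i+m$ is compatible with every $y$, and $y=i+m+2$ with every $x$. So all these differences have a common value $\beta_i$.

Put $\alpha_i=\theta_{i,i+1}$. From $\theta_{i,i+2}=\beta_i+\alpha_{i+1}=\alpha_i+\beta_{i+1}$ we see that $t=\beta_i-\alpha_i$ is independent of $i$. This gives (8), and the angle sums give $\sum_i\alpha_i+(n-3)t=2\pi$.

Put $\phi_i=\pi-\theta_{i,i+m}>0$. Summation over $i$ gives the first equation in (7), and the triple $\{i,i+1,i+m+1\}$ gives the second.

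Finally, Lemma 4.1 yields $\alpha_i\le|\alpha_i+t|$. If $t<0$, then $t\le-2\alpha_i$ for all $i$, and $\theta_{i,i+2}\le0$. Hence $t\ge0$. □

### 4.4 Copositivity and extremality

**Lemma 4.4.** *The matrix $T_n(\phi)$ is copositive with $\mathcal H=\mathcal C_n$. It is positive semi-definite of rank $2$ if $\sum_i\phi_i=\pi$, and exceptional extremal otherwise.*

*Proof.* For $t=0$ it is a Gram matrix of planar unit vectors. Let $t>0$.

The submatrices on members of $\mathcal C_n$ are positive semi-definite. Any other triple can be written as $\{i,j,l\}$ with $\theta_{il}=\theta_{ij}+\theta_{jl}+t$. Its submatrix is not positive semi-definite, as the angles violate the triangle inequality. It is copositive, as it dominates entry-wise the Gram matrix of the unit vectors at the angles $0,\theta_{ij},\theta_{il}$.

A minimal non-copositive principal submatrix would thus have order at least $4$. All its proper principal submatrices would be positive semi-definite [5]. But any four indices contain a triple outside $\mathcal C_n$. Hence $A=T_n(\phi)$ is copositive, and $\mathcal H=\mathcal C_n$ by Lemmas 2.1 and 2.2.

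On $I=\{0,1,m,m+1,m+2\}$ the family $\mathcal C_n$ induces a copy of $\mathcal C_5$, and $A_I$ is not positive semi-definite. By Lemma 4.3 we have $A_I=T_5(\phi')$ with $\sum_i\phi'_i<\pi$. This matrix is extremal by [9].

Let $A=A_1+A_2$ with copositive summands. Then $X=A_1-\lambda A$ vanishes on $I\times I$ for some $\lambda$. For each $S\in\mathcal C_n$ the submatrix $X_S$ has a positive kernel vector. It therefore vanishes as soon as one of its $2\times2$ principal submatrices does.

The triples $\{i,i+1,i+m+1\}$ link all pairs at cyclic distance $m$, because $m$ generates $\mathbb Z_n$. Every pair $\{i,i+s\}$, $1\le s\le m$, lies in the triple $\{i,i+s,i+m+1\}$, which contains a pair at distance $m$. Thus $X=0$, and $A$ is extremal. It is neither positive semi-definite nor nonnegative, and hence exceptional. □

### 4.5 Result

**Theorem 4.5.** *The maximal number of minimal zero supports of cardinality $3$ of a matrix in $\mathcal{COP}^n$ is $n(n^2-1)/24$ for odd $n$ and $n(n^2-4)/24$ for even $n$.*

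*For odd $n\ge5$ the maximizers are, up to permutation and positive diagonal scaling, exactly the matrices $T_n(\phi)$ with $\phi_i>0$ and $\sum_i\phi_i\le\pi$. Those with $\sum_i\phi_i<\pi$ are exceptional and extremal.*

*Proof.* The bound and the statements for odd $n\geq5$ are Lemmas 4.2–4.4. The cases $n\le3$ are immediate. For even $n\ge4$ delete one index from $T_{n+1}(\phi)$. This leaves $f(n+1)\left(1-\frac3{n+1}\right)=f(n)$ triples. □

## 5 Conclusion

We solved the realization problem for supports whose complements form a closed family of triples covering $[n]$, both for arbitrary copositive matrices and for those with finitely many zeros. Applied to principal submatrices, Theorem 3.7 gives necessary conditions on minimal zero support sets in every order. Its condition for extremality is only sufficient, and we have not determined all polyhedra which carry extreme rays.

For a positive semi-definite matrix, Lemma 2.3 and McMullen's upper bound theorem [17] bound the number of supports of cardinality $k$ by the number of facets of the cyclic $(n-k)$-polytope with $n$ vertices. Theorem 4.5 shows that for $k=3$ this bound holds for all copositive matrices. It cannot be deduced from Lemma 2.1 (c) alone, which allows families of density $2/7$ [8], whereas $f(n)/\binom n3\to1/4$.

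For $k=n-3$ the cyclic bound is $2n-4$. We proved it for closed families, but only twice this value in general. Does the cyclic bound hold for every copositive matrix and every cardinality?
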